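\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\begin{center}
{\Large\bf Markovian Stochastic Approximation without Mixing\\[3pt]
for Partially Observed Diffusions with Small Noise}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider maximum likelihood estimation of the drift parameters of a smooth, non-degenerate diffusion, observed with Gaussian errors at a fixed number of times, when both sources of noise have size $\eps\to0$. Markovian stochastic approximation (MSA) alternates one step of a Markov kernel with one gradient step. Our kernel is the conditional particle filter without resampling, which needs $\exp(c/\eps^2)$ steps to mix at a typical wrong parameter. We prove that MSA, with step-sizes proportional to $n^{-\alpha}$, $0<\alpha<1$, and no reprojection, nevertheless has a deterministic limit on a polynomial time scale. The limit is a time change of the gradient flow of the least-squares criterion, and not of the likelihood. Suppose that the data lie within $O(\eps)$ of the model and that the starting point is in the least-squares basin of a non-degenerate true parameter. Then, with probability tending to one, the iterates converge to the corresponding maximum likelihood estimator. They are within $o(\eps)$ of it after order $(\eps\sqrt{\log(1/\eps)})^{-1/(1-\alpha)}$ iterations, and we find the exact constant. Two examples show that a single score estimate based on forward simulation can have exponential cost, and that resampling, with two particles, can trap the algorithm for an exponential time.
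\end{abstract}

\section{Introduction}

Let $\{P_\theta\}_{\theta\in\RR^p}$ be a family of laws for a hidden variable $X$, and let $G(X)$ be the density of the data given $X$. The likelihood is $L(\theta)=P_\theta(G)$. By Fisher's identity its logarithmic gradient is $h(\theta)=\int H(\theta,x)\pi_\theta(dx)$, where $\pi_\theta$ is the posterior and $H$ is the complete-data score. The goal is to find the root of $h$ that maximizes $L$. In our main application $X$ is the path of a partially observed diffusion.

Markovian stochastic approximation (MSA) replaces $h(\theta)$ by $H(\theta,X_n)$, where $X_n$ comes from one step of a $\pi_\theta$-invariant kernel \cite{bmp,gk}. Common kernels propose from $P_\theta$. Examples are the independence sampler \cite{mcc} and the conditional particle filter (CPF) \cite{adh,lind}. Awadelkarim, Jasra and Ruzayqat \cite{ajr} build unbiased parameter estimators for diffusions on MSA with the CPF; see also \cite{aj}. Their case for this approach is that seeking the root directly should be cheaper than estimating $h$ at every iterate, as is done in \cite{hhj}. They support this numerically. Their convergence proof needs reprojections, a bounded parameter set and an observation density bounded away from zero. Their first experiment has Gaussian errors and no reprojections, and its signal starts about a hundred times above the noise level. At such signal-to-noise ratios the posterior at a wrong parameter lies far out in the tail of $P_\theta$, and the kernel cannot be expected to mix.

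The general theory says little about this situation, because it relies on the chain to average $H$. The results of \cite{amp,av} use projections to keep the ergodicity constants small relative to the inverse step-size. Stability without projections has been obtained from a joint Lyapunov function \cite{atv} and from drift conditions that are uniform in the parameter \cite{borkar}. Finite-time bounds grow with the mixing time \cite{duchi,kmmw}, and for general Markovian noise they must \cite{duchi}. Slowly mixing chains with a fixed target can solve some optimization problems \cite{lmrrw}. We know of no earlier result in which MSA finds a maximum likelihood estimator (MLE) exponentially faster than its kernel mixes.

In this article we prove such a result in the small-noise limit. The chain does not average. It holds on to the best path seen recently, and the parameter moves towards that path until a better one can be found. This feedback settles at a level that depends only on the step-size, and it produces a mean field different from $h$. The contributions are as follows.
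\begin{enumerate}
\item We identify this mean field and prove the scaling limit, for latent variable models that admit a Gaussian approximation and for kernels that propose whole paths (Theorem \ref{thm:ode}).
\item We prove convergence to the MLE without reprojection, with probability tending to one, and give the number of iterations to first order (Theorem \ref{thm:mle}). This needs data close to the model and a start in the least-squares basin. In linear models the convergence is almost sure at any noise level (Corollary \ref{cor:lin}).
\item We show that for diffusions the kernel mixes exponentially slowly along the limiting trajectory (Proposition \ref{prop:slow}). In an example, finding the root is exponentially cheaper than estimating the score once by forward simulation (Proposition \ref{prop:score}).
\item We give a model with a unimodal likelihood in which the two-particle CPF with resampling traps MSA for an exponential time (Theorem \ref{thm:trap}). Deleting the resampling step makes the time polynomial.
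\end{enumerate}
The number of observations is fixed throughout, and our constants depend on it. The parameter does not enter the observation density. We study the MSA iterates themselves and not the randomized estimator of \cite{ajr}.

The mechanism resembles the cross-entropy method and evolution strategies \cite{oaah,rub}, although here the selection level is not chosen by the user. Our counting of holding times is in the spirit of trap models \cite{bouchaud}. The relation between the step-size and the selection level parallels the sample size threshold for importance sampling in \cite{cd}.

Section \ref{sec:meth} gives the algorithm and the general theorems. Section \ref{sec:diff} applies them to diffusions, and Section \ref{sec:ex} contains the examples. The general theorems are proved in Appendix \ref{app}.

\section{Methodology}\label{sec:meth}

\subsection{Problem Formulation}

For each $\eps>0$, let the laws $P_\theta$, $\theta\in\RR^p$, have positive densities that are $C^2$ in $\theta$. Let $H(\theta,x)$ be the gradient of the log-density. The data $y\in\RR^q$ are an observation of $f(X)$ with $\mathcal N(0,\eps^2I)$ errors. Dependence on $\eps$ is suppressed. Set
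\[
R(x)=\frac{|y-f(x)|}{\eps},\qquad G=e^{-R^2/2},\qquad L(\theta)=P_\theta(G),\qquad
\pi_\theta(dx)=\frac{G(x)P_\theta(dx)}{L(\theta)}.
\]
We suppose that $L$ is $C^2$ and may be differentiated twice under the integral.

Fix $N\ge2$. From a state $x$, the kernel $K_\theta$ draws $N-1$ independent proposals from $P_\theta$. It then selects among $x$ and the proposals with probabilities proportional to $G$. This is the CPF without resampling, also called iterated sampling importance resampling \cite{alv}. All our results for $K_\theta$ also hold for the independence Metropolis--Hastings kernel with proposal $P_\theta$, for which we put $N=2$. Both kernels leave $\pi_\theta$ invariant and have the following properties.
\begin{itemize}
\item[(K1)] A proposal $x'$ is selected with probability at most $G(x')/G(x)$.
\item[(K2)] Given that the first proposal is $x'$, the state $x$ is replaced with probability at least $\frac12\min\{1,G(x')/G(x)\}$. If $R(x')<R(x)$, the next state has $R\le R(x')$ with probability at least $1/N$.
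\item[(K3)] $K_\theta(x,\cdot)\ge N^{-1}L(\theta)\pi_\theta$, because $G\le1$.
\end{itemize}
The algorithm starts from a point $\theta_0$ and $X_0\sim P_{\theta_0}$, and iterates
\begin{equation}\label{eq:msa}
X_n\sim K_{\theta_{n-1}}(X_{n-1},\cdot),\qquad
\theta_n=\theta_{n-1}+\eps^2\gamma_nH(\theta_{n-1},X_n),\qquad \gamma_n=\gamma_1n^{-\alpha}.
\end{equation}
Here $\alpha\in(0,1)$ and $\gamma_1>0$ are fixed. The factor $\eps^2$ offsets the complete-data information, which has order $\eps^{-2}$. There is no reprojection.

\subsection{Assumptions}

\begin{itemize}
\item[\bf(A1)] There are a $C^2$ map $m:\RR^p\to\RR^q$, with Jacobian $B$, and $C^1$ matrix functions $\Sigma$ and $Q$, none depending on $\eps$, with the following property. One can couple $X\sim P_\theta$ with a centred Gaussian vector $(\Xi,\zeta)$ of covariance
$\left(\begin{smallmatrix}\Sigma&B\\B^\top&Q\end{smallmatrix}\right)(\theta)$ so that
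\[
\mathcal E=\Big|\frac{f(X)-m(\theta)}{\eps}-\Xi\Big|+|\eps H(\theta,X)-\zeta|
+\sup_{|v|\le\eps^{-1/8}}\big\|\eps^2\nabla H(\theta+\eps v,X)+Q(\theta)\big\|
\]
has $L^k$ norm $O(\eps^{3/4})$ for every $k$, locally uniformly in $\theta$.
\item[\bf(A2)] As $\eps\to0$, $y\to y_\circ$ and $\theta_0\to\vartheta_0$.
\end{itemize}
Let $\mathsf U$ be the open set where $\Sigma$ and $Q$ are positive definite and $\gamma_1\|Q\|<1$. Define
\begin{equation}\label{eq:field}
V(\theta)=\tfrac12|y_\circ-m(\theta)|^2,\qquad
\Phi(\theta)=\frac{-\nabla V(\theta)}{\{(y_\circ-m(\theta))^\top\Sigma(\theta)(y_\circ-m(\theta))\}^{1/2}}.
\end{equation}
The last assumption is needed only for convergence to the MLE.
\begin{itemize}
\item[\bf(A3)] For some $\theta_\circ$, $y=m(\theta_\circ)+O(\eps)$ and $B(\theta_\circ)$ has rank $p$. The gradient flow $\dot\theta=-\nabla V(\theta)$ from $\vartheta_0$ converges to $\theta_\circ$, and the closure of its orbit lies in $\mathsf U$. The case $\vartheta_0=\theta_\circ$ is allowed.
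\end{itemize}
By (A1), data generated at $\theta_\circ$ satisfy the first condition in probability. Under (A3), the solution of $\dot\vartheta=\Phi(\vartheta)$ from $\vartheta_0$ traces the gradient orbit. Near $\theta_\circ$ its distance to $\theta_\circ$ decreases at a rate bounded below. It therefore reaches $\theta_\circ$ at a finite time $t_\star\ge0$.

\subsection{Theoretical Results}

Define
\[
\ell=\Big(\frac{2\alpha}{1-\alpha}\log\frac1\eps\Big)^{1/2},\qquad t_n=\eps\ell\sum_{k=1}^n\gamma_k .
\]

\begin{theorem}\label{thm:ode}
Assume (A1--2). Let $\vartheta$ solve $\dot\vartheta=\Phi(\vartheta)$, $\vartheta(0)=\vartheta_0$, on $[0,\bar t\,]$, with values in $\mathsf U\cap\{\nabla V\ne0\}$. Then, as $\eps\to0$,
\[
\max_{n:\,t_n\le\bar t}|\theta_n-\vartheta(t_n)|\longrightarrow0\qquad\text{in probability.}
\]
\end{theorem}

\begin{theorem}\label{thm:mle}
Assume (A1--3). Let $\Theta$ be any compact neighbourhood of $\theta_\circ$ in which $m(\theta)=m(\theta_\circ)$ only at $\theta_\circ$. For small $\eps$, $L$ has a unique maximizer $\theta_\star$ over $\Theta$, and $\theta_\star=\theta_\circ+O(\eps)$. For every $\delta>0$,
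\[
\PP\big(|\theta_n-\theta_\star|\le\eps n^{-\alpha/6}\ \text{ for all $n$ with }t_n\ge t_\star+\delta\big)\longrightarrow1 .
\]
\end{theorem}

If $\vartheta_0\ne\theta_\circ$, the two theorems give a sharp transition at
\[
n_\eps=\Big(\frac{(1-\alpha)t_\star}{\gamma_1\eps\ell}\Big)^{1/(1-\alpha)}.
\]
After $(1-\delta)n_\eps$ iterations the error is of order one. From iteration $(1+\delta)n_\eps$ onwards it is negligible relative to the statistical error $\eps$. Neither the limit nor $n_\eps$ depends on $N$. We have not optimized the exponent $\alpha/6$.

The idea of the proof is the following. Call the \emph{depth} of the current state the size, in standard deviations, of the fluctuation that a proposal needs in order to beat it. A state of depth $D$ is held for about $e^{D^2/2}$ iterations. Meanwhile the parameter moves towards that state, which lowers its depth over about $1/\gamma_n$ iterations. The two effects balance when $e^{D^2/2}\approx1/\gamma_n$, that is, when $D\approx\ell$. The most likely state of this depth has $\eps H\approx\ell\,\Phi(\theta)$.

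\section{Application to Partially Observed Diffusions}\label{sec:diff}

\subsection{Model}

Consider on $[0,T]$ the $\RR^d$-valued diffusion and observations
\begin{equation}\label{eq:sde}
dX_t=a_\theta(t,X_t)dt+\eps\sigma(t,X_t)dW_t,\qquad Y_k\mid X\sim\mathcal N(f_k(X_k),\eps^2I),\quad k=1,\dots,T,
\end{equation}
with a fixed initial point $x_0$ and conditionally independent observations. Put $f(X)=(f_k(X_k))_{k\le T}$. We assume the following.
\begin{itemize}
\item[\bf(D)] The functions $a$, $\sigma$, $\sigma^{-1}$ and $f_k$ are measurable in $t$ and $C^\infty$ in $(\theta,x)$. They and all their derivatives grow at most polynomially in $x$, and $a$ and $\sigma$ are globally Lipschitz in $x$. These bounds are uniform in $t$ and locally uniform in $\theta$.
\end{itemize}
The law $P_\theta$ may be that of \eqref{eq:sde} or of its Euler scheme at any fixed level. In the second case, each integrand below is evaluated at the preceding grid point. Let $x^\theta$ be the solution for $\eps=0$, and let $b_\theta=\sigma^{-1}a_\theta$.

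\subsection{Theoretical Results}

\begin{proposition}\label{prop:a1}
Under (D), assumption (A1) holds with $m(\theta)=f(x^\theta)$ and
\[
Q(\theta)=\int_0^T(\partial_\theta b_\theta^\top\partial_\theta b_\theta)(t,x_t^\theta)\,dt .
\]
\end{proposition}

\begin{proof}
Let $dU_t=\partial_xa_\theta(t,x^\theta_t)U_tdt+\sigma(t,x_t^\theta)dW_t$ with $U_0=0$. By the Burkholder and Gronwall inequalities, $\sup_t|X_t-x_t^\theta|=O(\eps)$ in every $L^k$. With Taylor's formula, the same inequalities give $\sup_t|X_t-x_t^\theta-\eps U_t|=O(\eps^2)$. Take
\[
\Xi=(\nabla f_k(x_k^\theta)U_k)_{k\le T},\qquad \zeta=\int_0^T\partial_\theta b_\theta(t,x_t^\theta)^\top dW_t,
\]
and let $\Sigma$ be the covariance of $\Xi$. The matrices $\E[U_t\zeta^\top]$ and $\partial_\theta x_t^\theta$ solve the same linear equation, so $\E[\Xi\zeta^\top]=B$.

By Girsanov's theorem, under $P_\theta$ and with integrands evaluated along $X$,
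\[
\eps^2H(\theta',X)=\eps\int_0^T\partial_\theta b_{\theta'}^\top dW_t+\int_0^T\partial_\theta b_{\theta'}^\top(b_\theta-b_{\theta'})\,dt .
\]
Taking $\theta'=\theta$ shows that the first two terms of $\mathcal E$ are $O(\eps)$. By Burkholder's inequality and Sobolev embedding, the stochastic integral has a version that is smooth in $\theta'$, and the local suprema of its derivatives are bounded in every $L^k$. Differentiating in $\theta'$ now shows that the last term of $\mathcal E$ is $O(\eps^{7/8})$.

For fixed $\eps$, every $\theta$-derivative of the density of $P_\theta$ is locally bounded in $L^1$. Sobolev embedding then provides the domination needed to differentiate $L$.
\end{proof}

Theorems \ref{thm:ode} and \ref{thm:mle} therefore apply. Here $V$ is the least-squares criterion for fitting the noise-free equation to the data. The next result shows that the convergence cannot be explained by mixing.

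\begin{proposition}\label{prop:slow}
Assume (D) and (A2), and let $\nabla V(\theta)\ne0$. For some $c>0$, the total variation distance between $P_\theta K_\theta^n$ and $\pi_\theta$ tends to one, uniformly over $n\le\exp(c/\eps^2)$.
\end{proposition}

\begin{proof}
For $\theta'$ near $\theta$, a change of measure to $P_{\theta'}$ and Jensen's inequality give
\[
-\eps^2\log L(\theta)\le V(\theta')+C|\theta'-\theta|^2+o(1).
\]
Since $\nabla V(\theta)\neq0$, we can choose $\theta'$ and $\delta>0$ so that the right side is at most $V(\theta)-2\delta$. The set $\mathsf A=\{\frac12|y-f|^2\le V(\theta)-\delta\}$ then has $\pi_\theta(\mathsf A)\ge1-e^{-\delta/\eps^2}$.

A path in $\mathsf A$ leaves a fixed tube around $x^\theta$. By Gronwall's inequality and the exponential martingale inequality, $P_\theta(\mathsf A)\le e^{-2c/\eps^2}$ for some $c>0$. The state after $n$ steps is one of $1+n(N-1)$ draws from $P_\theta$, and a union bound finishes the proof.
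\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Linear Models}

\begin{corollary}\label{cor:lin}
Assume (D), with $a_\theta(t,x)$ linear in $(\theta,x)$, $\sigma$ independent of $x$, and $f_k$ linear. Suppose that $B$ has rank $p$, $\Sigma$ is positive definite and $\gamma_1\|Q\|<1$. Then, for every $\eps>0$, $y$ and $\theta_0$, the iterates \eqref{eq:msa} converge almost surely to the MLE.
\end{corollary}

\begin{proof}
Subtracting $x^0$, we may take $x_0=0$. Multiplying $(\theta,X,y,\eps)$ by $\lambda>0$ maps the algorithm to itself, so the probability of convergence does not depend on $\lambda$. As $\lambda\to0$, (A2--3) hold with $\vartheta_0=\theta_\circ=0$; note that $Q\ge B^\top\Sigma^{-1}B>0$. The log-likelihood is a strictly concave quadratic, so $\theta_\star$ is its global maximizer. By Theorem \ref{thm:mle} the probability is one.
\end{proof}

In these models $h(\theta)=\eps^{-2}B^\top(I+\Sigma)^{-1}(y-m(\theta))$, whereas $\Phi$ is parallel to $B^\top(y_\circ-m(\theta))$. If $y_\circ$ is outside the range of $m$, the limit in Theorem \ref{thm:ode} heads for the ordinary least-squares solution, while the MLE is the generalized one. The condition on the data in (A3) therefore cannot be dropped.

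\subsection{The Cost of One Score Estimate}

Take $T=1$, $X_t=\theta t+\eps W_t$ and $y=1$. With a single observation the CPF has no resampling step, so it equals $K_\theta$. Consider two observation functions. The first is the identity. The second, $\tilde f$, is smooth with $\tilde f'>0$, equals the identity on $(-\infty,1/8]$, and has slope $1/10$ on $[1/4,\infty)$. Theorem \ref{thm:mle} applies to both models with $\theta_0=0$ and $\gamma_1<1$.

\begin{proposition}\label{prop:score}
Consider a procedure that draws independent paths from $P_0$ and sees the observation function only at their end points. Suppose that in both models it is unbiased for $h(0)$, has second moment at most $v$, and uses at most $n$ draws on average. Then $nv\ge\exp\{1/(128\eps^2)\}$ for small $\eps$.
\end{proposition}

\begin{proof}
The quantity $\eps^2h(0)$ is the posterior mean of the end point. In the first model it equals $1/2$. In the second it is at most $1/4+o(1)$, since $x^2+(1-\tilde f(x))^2$ has slope at least $3/10$ on $[1/4,\infty)$.

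Run the procedure in both models with the same random numbers. The outputs agree unless some end point exceeds $1/8$, which has probability at most $ne^{-1/(128\eps^2)}$. By the Cauchy--Schwarz inequality, $(5\eps^2)^{-2}\le4vne^{-1/(128\eps^2)}$.
\end{proof}

\subsection{The Effect of Resampling}

Take $T=2$, $d=1$, $x_0=0$, $\sigma=1$ and $f_k(x)=x$. Let $\varphi$ be smooth, with $|\varphi|\le1$, $|\varphi'|\le1$, $\varphi(\theta)=-\theta$ for $|\theta|\le1/2$, and $\varphi=1$ on $[4,\infty)$. Let the drift be $\theta$ for $t<1$ and $\varphi(\theta)-\theta$ for $t\ge1$. Then $m(\theta)=(\theta,\varphi(\theta))$. Take $y=m(10)=(10,1)$, $\theta_0=0$ and $\gamma_1<1/5$.

With $(e_1,e_2)=y-m(\theta)$ we have
\[
-V'=e_1+\varphi'e_2,\qquad 5\eps^2h=(3-\varphi')e_1+(2\varphi'-1)e_2 .
\]
Both have the sign of $10-\theta$, and $1\le Q\le5$. So the likelihood is unimodal and Theorem \ref{thm:mle} applies.

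Now use the CPF with resampling, as in \cite{ajr}, with $N=2$. Let $g_i(x)=\exp\{-(y_i-x)^2/(2\eps^2)\}$, and let $(x_1,x_2)$ be the values of the current path at the observation times. With independent $\xi,\xi'\sim\mathcal N(0,\eps^2)$, one step is as follows.
\begin{enumerate}
\item Put $x_1'=\theta+\xi$. Choose $\tilde x_1\in\{x_1,x_1'\}$ with probabilities proportional to $g_1$.
\item Put $x_2'=\tilde x_1+\varphi(\theta)-\theta+\xi'$. Choose between $(x_1,x_2)$ and $(\tilde x_1,x_2')$ with probabilities proportional to $g_2(x_2)$ and $g_2(x_2')$.
\end{enumerate}

\begin{theorem}\label{thm:trap}
Run \eqref{eq:msa} in this model with this kernel. For some $c>0$ and all small $\eps$, with probability at least $1-e^{-c/\eps^2}$ we have $|\theta_n|\le1/2$ for all $n\le e^{c/\eps^2}$.
\end{theorem}

\begin{proof}
Fix a small $\delta>0$, and call a noise variable large if its modulus exceeds $\delta$. Stop when a large noise is drawn, or when $x_1$ or $x_2$ falls below $-3\delta$. We claim that until then
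\[
|x_1|\le6\delta,\qquad|\theta_n|\le8\delta,\qquad|x_2|\le23\delta .
\]
Argue by induction. When $x_1$ is created, $x_1+x_2=2\xi+\xi'\le3\delta$, which gives the first bound. Also $x_2-x_1=-2\theta_k+\xi'$ for some earlier $k$, so
\[
\theta_n=(1-5\gamma_n)\theta_{n-1}+\gamma_n(x_1+4\theta_k-2\xi').
\]
The other two bounds follow.

Fix $i\in\{1,2\}$. Consider a transition without large noise that lowers $x_i$ by $s$, so that $s=O(\delta)$. Pair it with the transition in which $x_i'=x_i+s$, while the other drawn value and both choices are unchanged. The Gaussian densities of the two transitions differ by a factor of at most $e^{C\delta s/\eps^2}$. Only the $i$-th selection probability changes. For small $\delta$,
\[
g_i(x_i+s)/g_i(x_i)\ge e^{3s/(4\eps^2)},\qquad g_i(x_i-s)/g_i(x_i)\le e^{-3s/(4\eps^2)},
\]
so this probability grows by a factor of at least $e^{3s/(4\eps^2)}$. The upward transition is therefore at least $e^{s/(2\eps^2)}$ times as likely as the downward one.

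It follows that $e^{-x_i/(2\eps^2)}$, set to zero when a large noise is drawn, is a supermartingale up to the stopping time. Initially $x_i\ge-2\delta$ unless a noise is large. Hence $x_i$ causes the stop with probability at most $e^{-\delta/(2\eps^2)}$. A large noise occurs within $n$ steps with probability at most $4(n+1)e^{-\delta^2/(2\eps^2)}$. Take $c=\delta^2/5$.
\end{proof}

With resampling, a new path is in effect accepted only if it loses at no observation time. In this example the two observations pull in opposite directions near $\theta_0$. Without resampling only the total misfit matters.

\appendix
\section{Proofs}\label{app}

\subsection{Structure}

Section \ref{app:not} attaches a Gaussian vector and a depth to the current state. Section \ref{app:occ} shows that, at most iterations, this vector has a prescribed direction and length. Section \ref{app:loc} treats a small neighbourhood of the MLE, where the kernel does mix. Section \ref{app:main} proves the two theorems. Assumptions (A1--2) are in force throughout.

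\subsection{Notations and Preliminaries}\label{app:not}

Constants $C,c>0$ do not depend on $\eps$ or $n$, and $\eps$ is small. We write $O(\eps^\infty)$ for a quantity that is $O(\eps^k)$ for all $k$. Fix a compact set $\mathsf K\subset\mathsf U$ with $\vartheta_0$ in its interior. Put $M=(\eps\ell)^{-1/(1-\alpha)}$ and $\bar n=\lceil C_*M\rceil$, where $C_*$ is an arbitrarily large constant. Since $e^{-\ell^2/2}=\eps^{\alpha/(1-\alpha)}$,
\begin{equation}\label{eq:gam}
\gamma_n=e^{-\ell^2/2+O(\log\ell)}\qquad\text{for }M/\ell\le n\le\bar n .
\end{equation}

For $\theta\in\mathsf K$ define the $q\times(q+p)$ and $(q+p)\times p$ matrices
\[
\Gamma=\big(\Sigma^{1/2},\ 0\big),\qquad A=\begin{pmatrix}\Sigma^{-1/2}B\\(Q-B^\top\Sigma^{-1}B)^{1/2}\end{pmatrix}.
\]
Then $\Gamma\Gamma^\top=\Sigma$, $\Gamma A=B$ and $A^\top A=Q$. The map $\Gamma$ is Lipschitz, $A$ is $\frac12$-H\"older, and the singular values of $\Gamma$ lie in $[1/\kappa,\kappa]$ for some $\kappa\ge1$. Enlarging the probability space, we write $(\Xi,\zeta)=(\Gamma Z,A^\top Z)$ with $Z$ standard normal. Each proposal, and also $X_0$, thus carries a pair $(Z,\mathcal E)$. Let $\mathcal F_n$ be generated by everything drawn up to iteration $n$.

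Call a draw \emph{regular} if $\mathcal E\le\eps^{2/3}$ and $|Z|\le C_0\ell$. Let $\tau$ be the first $n$ at which $\theta_n\notin\mathsf K$ or an irregular draw is made. For $C_0$ large, the probability of an irregular draw by time $\tau\wedge\bar n$ tends to zero.

A random set of times $n\le\bar n$, $n<\tau$, is \emph{negligible} if its expected size is $o(M)$. The times $n<M/\ell$ are an example. Since $\gamma_n$ decreases, a negligible set $\mathsf N$ satisfies
\begin{equation}\label{eq:negl}
\sum_{n\in\mathsf N,\,n\ge1}(t_n-t_{n-1})\le C\eps\ell\,|\mathsf N|^{1-\alpha}\longrightarrow0\qquad\text{in probability.}
\end{equation}

Write $R_n=R(X_n)$ and $r_n=(y-m(\theta_n))/\eps$, and let $A_n,B_n,\Gamma_n,\Sigma_n$ be the matrices at $\theta_n$. Suppose that $X_n$ was drawn at iteration $j$, and let $Z_{(n)}$ be its Gaussian vector. With the conventions $\gamma_0=0$ and $\theta_{-1}=\theta_0$, put
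\begin{equation}\label{eq:z}
z_n=\prod_{k=j}^n\big(I-\gamma_kA_{j-1}A_{j-1}^\top\big)Z_{(n)} .
\end{equation}

\begin{lemma}\label{lem:life}
For $n<\tau$ we have $|z_n|\le|Z_{(n)}|\le C_0\ell$, $|\theta_n-\theta_{j-1}|\le C\eps\ell$, and
\[
R_n=|r_n-\Gamma_nz_n|+O(\eps^{1/3}),\qquad
\eps H(\theta_{n-1},X_n)=A_n^\top z_n+O(\gamma_n\ell+\eps^{1/3}).
\]
In particular $|\theta_n-\theta_{n-1}|\le C\eps\ell\gamma_n$. This last bound also holds at $n=\tau$ if all draws have been regular.
\end{lemma}

\begin{proof}
The factors in \eqref{eq:z} have norm at most one, as $\gamma_1\|Q\|<1$. Evaluate the matrices at $\theta_{j-1}$ and write $Z=Z_{(n)}$. For $|v|\le\ell^2$, regularity and Taylor's formula give, with errors at most $\eps^{1/2}$,
\[
\eps H(\theta_{j-1}+\eps v,X_n)\approx A^\top(Z-Av),\qquad
\eps^{-1}\{f(X_n)-m(\theta_{j-1}+\eps v)\}\approx\Gamma(Z-Av).
\]
Let $v_k=(\theta_k-\theta_{j-1})/\eps$. Let $\bar v_k=\bar v_{k-1}+\gamma_kA^\top(Z-A\bar v_{k-1})$ with $\bar v_{j-1}=0$. Then $Z-A\bar v_k=z_k$ for $j\le k\le n$, so $|\bar v_k|\le C\ell$. As long as $|v_{k-1}|\le\ell^2$,
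\[
|v_k-\bar v_k|\le(1-c\gamma_k)|v_{k-1}-\bar v_{k-1}|+\gamma_k\eps^{1/2}.
\]
By induction $|v_k-\bar v_k|\le\eps^{1/2}/c$ and $|v_k|\le C\ell$. Replacing the matrices by their values at $\theta_n$ costs $O(\ell\sqrt{\eps\ell})$.
\end{proof}

For $r\in\RR^q$ and $\rho\ge0$ define
\[
D(\rho)=\min\{|z|:|r-\Gamma z|\le\rho\},\qquad F(\rho)=\PP(|r-\Gamma Z|\le\rho).
\]

\begin{lemma}\label{lem:gauss}
The function $D$ is non-increasing in $\rho$ and $\kappa$-Lipschitz in each of $\rho$ and $r$. Also $D(|r|)=0$ and $\kappa D(\rho)\ge|r|-\rho$. The function $F$ is log-concave, and for $\rho\ge1$,
\[
c\,e^{-(D(\rho)+2\kappa)^2/2}\le F(\rho)\le e^{-D(\rho)^2/2}.
\]
\end{lemma}

\begin{proof}
The claims on $D$ hold because $\Gamma$ and one of its right inverses have norm at most $\kappa$. The set $\{(z,\rho):|r-\Gamma z|\le\rho\}$ is convex, and marginals of log-concave functions are log-concave \cite{prekopa}. So $F$ is log-concave.

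The section of this set at $\rho$ lies in a half-space at distance $D(\rho)$ from the origin when $D(\rho)>0$. It also contains the ball of radius $1/\kappa$ around the minimizer for $\rho-1$. These facts give the two bounds.
\end{proof}

Let $D_n$ denote $D(R_n)$ and let $F_n$ denote $F$, both computed with $(r_n,\Gamma_n)$. We call $D_n$ the depth. By Lemma \ref{lem:life}, $D_n\le|z_n|+O(\eps^{1/3})$. By (A1) and Markov's inequality, uniformly in $\rho$,
\begin{equation}\label{eq:cdf}
F_n(\rho-\eps^{2/3})-O(\eps^\infty)\le P_{\theta_n}(R\le\rho)\le F_n(\rho+\eps^{2/3})+O(\eps^\infty).
\end{equation}

\subsection{Occupation Estimates}\label{app:occ}

\begin{lemma}\label{lem:dir}
Outside a negligible set of times,
\begin{equation}\label{eq:good}
D_n^2\ge|Z_{(n)}|^2-\ell^{3/2},
\end{equation}
and there is $w_n\in\RR^q$ such that
\[
\eps H(\theta_{n-1},X_n)=B_n^\top w_n+O(\ell^{3/4}),\qquad (w_n^\top\Sigma_nw_n)^{1/2}=D_n+o(1).
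\]
Moreover, either $w_n=0$ or $(sI+\Sigma_n)w_n=r_n$ for some $s\ge0$.
\end{lemma}

\begin{proof}
A proposal with $R\le R_n\vee2$ has weight at least $e^{-2}G(X_n)$. By (K2), \eqref{eq:cdf} and Lemma \ref{lem:gauss}, for $n<\tau$ the state $X_n$ is replaced at the next step with conditional probability at least $e^{-D_n^2/2-C\ell}$.

Consider a regular draw with vector $Z$. Whenever it is held and \eqref{eq:good} fails, it is replaced with probability at least $\exp(-|Z|^2/2+\ell^{3/2}/2-C\ell)$. The conditional expected number of such times is at most the reciprocal of this quantity. There are at most $N\bar n$ draws, and
\[
\E\big[e^{|Z|^2/2};\,|Z|\le C_0\ell\big]\le C\ell^{p+q}.
\]
The expected number of failures of \eqref{eq:good} is thus at most $C\bar n\,\ell^{p+q}e^{C\ell-\ell^{3/2}/2}=o(M)$.

Now let $n\ge M/\ell$ satisfy \eqref{eq:good}. Let $z^\flat$ be the point of least norm in the convex set $\{z:|r_n-\Gamma_nz|\le|r_n-\Gamma_nz_n|\}$. Then $|z^\flat|=D_n+O(\eps^{1/3})$. The set contains $z_n$, so
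\[
|z_n-z^\flat|^2\le|z_n|^2-|z^\flat|^2\le\ell^{3/2}+o(1).
\]
By Lagrange multipliers, $z^\flat=\Gamma_n^\top w_n$ with $w_n$ of the stated form. The case $s=0$ arises when the radius is zero. Since $A_n^\top z^\flat=B_n^\top w_n$, Lemma \ref{lem:life} completes the proof.
\end{proof}

\begin{lemma}\label{lem:up}
For each $\delta>0$, the times with $D_n\ge(1+\delta)\ell$ and $|A_n^\top z_n|\ge\delta\ell$ are negligible.
\end{lemma}

\begin{proof}
We may restrict to times that satisfy \eqref{eq:good}. Let $A=A_{j-1}$. The $k$-th factor in \eqref{eq:z} does not increase $|A^\top z|$, and it lowers $|z|^2$ by at least $\gamma_k|A^\top z|^2$. Hence
\[
(\delta\ell-o(1))^2\sum_{k=j}^n\gamma_k\le|Z_{(n)}|^2-|z_n|^2\le\ell^{3/2}+o(1),
\]
and so $n-j\le1/\gamma_{\bar n}$. By \eqref{eq:gam}, each draw accounts for at most $e^{\ell^2/2+o(\ell^2)}$ of the times in question. It accounts for none unless $|Z|\ge(1+\delta)\ell-1$, which has probability $e^{-(1+\delta)^2\ell^2/2+o(\ell^2)}$. Sum over the draws.
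\end{proof}

\begin{lemma}\label{lem:low}
There is $C_1$ such that, for each $b\in(0,1)$, the times with $D_n\le b\ell$ and $|r_n|\ge C_1b\ell$ are negligible.
\end{lemma}

\begin{proof}
Fix $b'\in(b,\min\{2b,1\})$. Cut $[M/\ell,\bar n]$ into windows of length $J=\lceil e^{b'^2\ell^2/2}\rceil=o(M)$. It suffices to bound the expected count in each window by $o(J)$, uniformly.

By \eqref{eq:gam} and Lemma \ref{lem:life}, $\theta_n/\eps$ changes by $O(\eps^c)$ within a window and before $\tau$. Condition on the start of the window, and let $r,D,F$ refer to that time. Throughout the window, $D_n=D(R_n)+o(1)$, and \eqref{eq:cdf} holds with $F$ and $\eps^c$ in place of $F_n$ and $\eps^{2/3}$. We may suppose that $|r|\ge C_1b\ell-1$.

For $C_1$ large there is $\rho_*$ with $D(\rho_*)=b'\ell$, and $\rho_*\ge|r|-2\kappa b\ell$. By Lemma \ref{lem:gauss},
\[
-\log F(\rho_*-1-b\ell)\le C_2b^2\ell^2,
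\]
where $C_2\ge1$ depends only on $\kappa$. Put $\Lambda=C_2b\ell$. Since $\log F$ is concave and $F\le1$,
\begin{equation}\label{eq:slope}
F(\rho+s)\le e^{\Lambda s}F(\rho)\qquad\text{for }\rho\ge\rho_*-1,\ s\ge0 .
\end{equation}
Choose $C_1$, depending only on $\kappa$ and $N$, so that $\rho_*\ge24N^2\Lambda$. As $F(\rho_*)$ is at least a power of $\eps$, the $O(\eps^\infty)$ terms can be absorbed below.

We bound the drift of $\psi_n=(R_n-\rho_*)^+$. Let $\bar\rho=R_n\vee\rho_*$. A proposal with $R=\bar\rho+s$, $s>0$, would raise $\psi$ by $s$. By (K1) it is selected with probability at most $e^{-\rho_*s}$. Also $se^{-\rho_*s}\le\rho_*^{-1}e^{-\rho_*s/2}$. Integrating by parts and using \eqref{eq:slope}, the expected increase of $\psi$ is at most
\[
\frac N{\rho_*}\int_0^\infty\frac{\rho_*}2e^{-\rho_*s/2}P_{\theta_n}(R\le\bar\rho+s)\,ds
\le\frac{2NF(\bar\rho)}{\rho_*}\le\frac{F(\bar\rho)}{12N\Lambda}.
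\]
If $R_n\ge\rho_*+1/\Lambda$, then by (K2) and \eqref{eq:slope}, $\psi$ falls by at least $1/\Lambda$ with probability at least $F(R_n)/(3N)$. Otherwise $F(\bar\rho)\le eF(\rho_*)$. In both cases, for $n<\tau$,
\[
\E[\psi_{n+1}-\psi_n\mid\mathcal F_n]\le F(\rho_*)-\frac{F(R_n)}{4N\Lambda}\mathbf 1\{R_n\ge\rho_*+1/\Lambda\}.
\]

Sum over the window, stopping at $\tau$. We have $\psi\ge0$, its initial value is at most $C\ell$, and $JF(\rho_*)\le2$. Hence
\[
\E\sum_nF(R_n)\mathbf 1\{R_n\ge\rho_*+1/\Lambda\}\le C\ell^2 .
\]
If $D_n\le b\ell$, then Lemma \ref{lem:gauss} gives $R_n\ge\rho_*+1$ and $F(R_n)\ge e^{-b^2\ell^2/2-C\ell}$. The expected number of such times is therefore at most $C\ell^2e^{b^2\ell^2/2+C\ell}=o(J)$.
\end{proof}

\subsection{Convergence near the Maximizer}\label{app:loc}

\begin{lemma}\label{lem:loc}
Assume also (A3), with $\theta_\circ$ in the interior of $\mathsf K$. Then $\theta_\star$ exists as described in Theorem \ref{thm:mle}, and there is $\eta>0$ with the following property. Let $\nu$ be a stopping time and $\delta>0$. Uniformly on the event
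\[
\{1/\eps\le\nu\le\bar n,\ \ \nu<\tau,\ \ |\theta_\nu-\theta_\circ|\le\eta\eps\ell\},
\]
with conditional probability $1-o(1)$ given $\mathcal F_\nu$ we have $|\theta_n-\theta_\star|\le\eps n^{-\alpha/6}$ whenever $t_n\ge t_\nu+\delta$.
\end{lemma}

\begin{proof}
\emph{Step 1: the likelihood.} Let $\beta=\alpha/100$, and let $\mathsf B$ be the closed ball of radius $3\eta\eps\ell$ around $\theta_\circ$. On $\mathsf B$, $r=(y-m(\theta))/\eps$ satisfies $|r|\le C\eta\ell+C$. By Jensen's inequality we can fix $\eta$ so that $L\ge\eps^\beta$ on $\mathsf B$.

We have $\nabla L=P_\theta(GH)$ and $\nabla^2L=P_\theta(G(HH^\top+\nabla H))$. Put $G_0=e^{-|r-\Xi|^2/2}$. By (A1), the quantities $L$, $\eps\nabla L$ and $\eps^2\nabla^2L$ differ by $O(\eps^{3/4})$ from
\[
\E[G_0],\qquad\E[G_0\zeta],\qquad\E[G_0(\zeta\zeta^\top-Q)].
\]
These are the value and the first two derivatives at $v=0$ of
\[
v\mapsto\E\big[e^{-|r-\Gamma(Z+Av)|^2/2}\big]\ \propto\ \exp\{-\tfrac12(r-Bv)^\top(I+\Sigma)^{-1}(r-Bv)\}.
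\]
Since $L\ge\eps^\beta$, it follows that $\eps h(\theta_\circ)=O(1)$ and that, uniformly on $\mathsf B$,
\[
\eps^2\nabla h=-\big(B^\top(I+\Sigma)^{-1}B\big)(\theta_\circ)+o(1).
\]
So $\log L$ is strongly concave on $\mathsf B$, with a unique maximizer $\theta_\star=\theta_\circ+O(\eps)$. For $\theta=\theta_\star+\eps u\in\mathsf B$ and small $s>0$,
\begin{equation}\label{eq:contr}
|u+s\eps h(\theta)|\le(1-cs)|u| .
\end{equation}
On $\Theta\setminus\mathsf B$ we have $|r|\ge c\ell$, so $L\to0$ uniformly there by (A1). Since $L(\theta_\circ)\ge c$, the point $\theta_\star$ is the unique maximizer over $\Theta$.

\emph{Step 2: truncation.} Let $S(x)=\sup_{\theta\in\mathsf B}(|\eps H(\theta,x)|+\|\eps^2\nabla H(\theta,x)\|)$. By (A1), every $L^k(P_\theta)$ norm of $S$ is $O(\ell)$ for $\theta\in\mathsf B$. By regularity and Lemma \ref{lem:life}, $S(X_\nu)=O(\ell)$.

After time $\nu$, modify the recursion by replacing $\eps H(\theta_{k-1},X_k)$ with
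\[
\chi_k=\eps H(\theta_{k-1},X_k)\mathbf 1\{S(X_k)\le k^\beta\}
\]
and projecting each iterate onto $\mathsf B$. Since $\sum_{k\ge1/\eps}\sup_{\theta\in\mathsf B}P_\theta(S>k^\beta)\to0$, with probability $1-o(1)$ the truncation never acts. We show below that the same holds for the projection. On these events the modified and original recursions agree.

\emph{Step 3: averaging.} For $\theta,\theta'\in\mathsf B$, the bound $P_\theta(|H|)\le C/\eps$ gives
\[
\|K_\theta(x,\cdot)-K_{\theta'}(x,\cdot)\|_{\rm TV}\le N\|P_\theta-P_{\theta'}\|_{\rm TV}\le C|\theta-\theta'|/\eps .
\]
Divide the times after $\nu$ into consecutive blocks $(n,n+J]$ with $J=\lceil n^{\alpha/2}\rceil$. The step-sizes in such a block have sum $s\asymp n^{-\alpha/2}$. Let $i=\lceil n^{2\beta}\rceil$, and let $k>n+i$ lie in the block.

Given $\mathcal F_{k-i}$, compare the next $i$ steps with those of the chain whose parameter is frozen at $\theta_{k-i}$. By (K3) and $L\ge\eps^\beta\ge n^{-\beta}$, the conditional law of $X_k$ is within
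\[
Ci^2\gamma_nn^\beta+(1-n^{-\beta}/N)^i
\]
of $\pi_{\theta_{k-i}}$ in total variation. The truncated score is bounded by $Cn^\beta$ and is $Cn^\beta$-Lipschitz in $\theta/\eps$. As $\pi_\theta\le n^\beta P_\theta$, truncation changes its mean under $\pi_\theta$ by less than any power of $1/n$. The variable $\theta/\eps$ moves by at most $Csn^\beta$ during the block. Therefore
\[
\big|\E[\chi_k\mid\mathcal F_{k-i}]-\eps h(\theta_n)\big|\le Cn^{\beta-\alpha/2}.
\]

In each residue class modulo $i$, the terms $\gamma_k(\chi_k-\E[\chi_k\mid\mathcal F_{k-i}])$ are martingale differences bounded by $C\gamma_nn^\beta$. By Azuma's inequality, each class has a sum of norm at most $\gamma_nJ^{1/2}n^{2\beta}$, except with probability $Ce^{-cn^{2\beta}}$. These probabilities sum to $o(1)$ over all classes and blocks. The first $i$ terms of a block contribute $O(i\gamma_nn^\beta)$. Since $4\beta-\alpha/4<-\alpha/5$, with probability $1-o(1)$ every block satisfies
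\[
\sum_{k=n+1}^{n+J}\gamma_k\chi_k=s\eps h(\theta_n)+O(sn^{-\alpha/5}).
\]

\emph{Step 4: contraction.} Put $u_n=(\theta_n-\theta_\star)/\eps$. If the projection does not act in a block, then by \eqref{eq:contr},
\[
|u_{n+J}|\le(1-cs)|u_n|+Csn^{-\alpha/5}.
\]
Movements within the block are $O(n^{\beta-\alpha/2})$. By induction $|u_n|\le\eta\ell+C$ for all $n\ge\nu$, so the projection never acts.

Let $\omega_n=n^{\alpha/5}|u_n|$. Since $\alpha<1$, we have $J/n=o(s)$, and hence $\omega_{n+J}\le(1-cs/2)\omega_n+Cs$. Iterating gives
\[
\omega_n\le C+C\omega_\nu\exp\{-c(t_n-t_\nu)/(2\eps\ell)\}.
\]
Finally, $\omega_\nu$ is at most a power of $1/\eps$, and $Cn^{-\alpha/5}\le n^{-\alpha/6}$ for $n\ge1/\eps$.
\end{proof}

\subsection{Proofs of the Main Theorems}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:ode}]
Let $\mathsf K\subset\mathsf U\cap\{\nabla V\ne0\}$ be a compact neighbourhood of the curve, and choose $C_*$ so that $t_{\bar n}>\bar t$. On $\mathsf K$ the field $\Phi$ is Lipschitz, $|\Phi|\ge c$, and $|r_n|\ge c/\eps$.

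In Lemma \ref{lem:dir} we have $|\Sigma_nw_n|=O(\ell)=o(|r_n|)$. So a non-zero $w_n$ has the direction of $y_\circ-m(\theta_n)$, up to $o(1)$. Outside a negligible set, therefore,
\[
\eps H(\theta_{n-1},X_n)=D_n\Phi(\theta_n)+o(\ell).
\]
Fix a small $\delta>0$. At these times $D_n\ge\ell$ implies $|A_n^\top z_n|\ge\delta\ell$, by Lemma \ref{lem:life}. Lemmas \ref{lem:up} and \ref{lem:low} then give $|D_n-\ell|\le\delta\ell$ outside a negligible set. At all the remaining times,
\[
\theta_n-\theta_{n-1}=(t_n-t_{n-1})\{\Phi(\theta_{n-1})+O(\delta)\}.
\]

By \eqref{eq:negl} and Lemma \ref{lem:life}, the negligible times contribute a total error $o_{\PP}(1)$. Gronwall's inequality gives $|\theta_n-\vartheta(t_n)|\le C\delta+o_{\PP}(1)$, uniformly over $n<\tau$ with $t_n\le\bar t$. For small $\delta$ this keeps the iterates a fixed distance inside $\mathsf K$. So, with probability tending to one, $\tau$ does not occur while $t_n\le\bar t$. Let $\delta\to0$.
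\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mle}]
Let $\mathsf K\subset\mathsf U$ be a compact neighbourhood of the closure of the orbit, and choose $C_*$ so that $t_{\bar n}>t_\star+1$. Take $\eta$ from Lemma \ref{lem:loc}. Put $u_n=(\theta_\circ-\theta_n)/\eps$, so that $r_n=B_nu_n+O(1+\eps|u_n|^2)$.

Consider times with $\eta\ell\le|u_n|\le\delta_1/\eps$, where $\delta_1$ is a small constant. Then $|r_n|\ge c|u_n|$. The matrices $sI+\Sigma_n$ have condition number at most $\kappa^4$, so in Lemma \ref{lem:dir} we have $r_n\cdot w_n\ge\kappa^{-4}|r_n||w_n|$. For $\delta_1$ small this gives
\[
u_n\cdot B_n^\top w_n\ge c|u_n||w_n| .
\]
By Lemma \ref{lem:low}, with $b$ small in terms of $\eta$, we have $|w_n|\ge c\ell$ outside a negligible set of these times. Now $u_{n-1}=u_n+\gamma_n\eps H(\theta_{n-1},X_n)$. Taking the inner product with $u_n/|u_n|$ yields, at the remaining times,
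\begin{equation}\label{eq:desc}
|\theta_n-\theta_\circ|\le|\theta_{n-1}-\theta_\circ|-c_0(t_n-t_{n-1}),
\end{equation}
where $c_0>0$ is a constant.

Fix a small $\delta<\delta_1/2$. By Theorem \ref{thm:ode}, or by (A2) if $t_\star=0$, with probability tending to one the iterates come within $\delta$ of $\theta_\circ$ before $\tau$, at a time with $t_n\le t_\star$.

After that, consider each excursion outside $\{|u_n|\le\eta\ell\}$. By \eqref{eq:desc}, \eqref{eq:negl} and Lemma \ref{lem:life}, the distance to $\theta_\circ$ stays below $\delta+o_{\PP}(1)$ up to time $\bar n$. In particular $\PP(\tau\le\bar n)\to0$.

If $|u_n|>\eta\ell$ throughout $t_\star+\delta\le t_n\le t_\star+\delta+2\delta/c_0$, the same bounds force the distance to fall by $2\delta-o_{\PP}(1)$. So this event has probability tending to zero. Let $\nu$ be the first time in that range with $|u_\nu|\le\eta\ell$. Then $\nu\ge cM\ge1/\eps$, and Lemma \ref{lem:loc} gives the required bound for all $n$ with $t_n\ge t_\star+2\delta+2\delta/c_0$. Since $c_0$ does not depend on $\delta$, the theorem follows.
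\end{proof}

\begin{thebibliography}{99}

\bibitem{aj} {\sc Alvarez}, M. \& {\sc Jasra}, A. (2025). Unbiased parameter estimation of partially observed diffusions using diffusion bridges. arXiv:2509.21015.

\bibitem{adh} {\sc Andrieu}, C., {\sc Doucet}, A. \& {\sc Holenstein}, R. (2010). Particle Markov chain Monte Carlo methods. \emph{J. R. Statist. Soc. B}, {\bf72}, 269--342.

\bibitem{alv} {\sc Andrieu}, C., {\sc Lee}, A. \& {\sc Vihola}, M. (2018). Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. \emph{Bernoulli}, {\bf24}, 842--872.

\bibitem{amp} {\sc Andrieu}, C., {\sc Moulines}, E. \& {\sc Priouret}, P. (2005). Stability of stochastic approximation under verifiable conditions. \emph{SIAM J. Control Optim.}, {\bf44}, 283--312.

\bibitem{atv} {\sc Andrieu}, C., {\sc Tadi\'c}, V. B. \& {\sc Vihola}, M. (2015). On the stability of some controlled Markov chains and its applications to stochastic approximation with Markovian dynamic. \emph{Ann. Appl. Probab.}, {\bf25}, 1--45.

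\bibitem{av} {\sc Andrieu}, C. \& {\sc Vihola}, M. (2014). Markovian stochastic approximation with expanding projections. \emph{Bernoulli}, {\bf20}, 545--585.

\bibitem{ajr} {\sc Awadelkarim}, E., {\sc Jasra}, A. \& {\sc Ruzayqat}, H. (2023). Unbiased parameter estimation for partially observed diffusions. arXiv:2309.10589.

\bibitem{bmp} {\sc Benveniste}, A., {\sc M\'etivier}, M. \& {\sc Priouret}, P. (1990). \emph{Adaptive Algorithms and Stochastic Approximations}. Springer.

\bibitem{borkar} {\sc Borkar}, V., {\sc Chen}, S., {\sc Devraj}, A., {\sc Kontoyiannis}, I. \& {\sc Meyn}, S. (2025). The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning. \emph{Ann. Appl. Probab.}, {\bf35}.

\bibitem{bouchaud} {\sc Bouchaud}, J.-P. (1992). Weak ergodicity breaking and aging in disordered systems. \emph{J. Phys. I France}, {\bf2}, 1705--1713.

\bibitem{cd} {\sc Chatterjee}, S. \& {\sc Diaconis}, P. (2018). The sample size required in importance sampling. \emph{Ann. Appl. Probab.}, {\bf28}, 1099--1135.

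\bibitem{duchi} {\sc Duchi}, J. C., {\sc Agarwal}, A., {\sc Johansson}, M. \& {\sc Jordan}, M. I. (2012). Ergodic mirror descent. \emph{SIAM J. Optim.}, {\bf22}, 1549--1578.

\bibitem{gk} {\sc Gu}, M. G. \& {\sc Kong}, F. H. (1998). A stochastic approximation algorithm with Markov chain Monte-Carlo method for incomplete data estimation problems. \emph{Proc. Natl. Acad. Sci. USA}, {\bf95}, 7270--7274.

\bibitem{hhj} {\sc Heng}, J., {\sc Houssineau}, J. \& {\sc Jasra}, A. (2021). On unbiased score estimation for partially observed diffusions. arXiv:2105.04912.

\bibitem{kmmw} {\sc Karimi}, B., {\sc Miasojedow}, B., {\sc Moulines}, E. \& {\sc Wai}, H.-T. (2019). Non-asymptotic analysis of biased stochastic approximation scheme. \emph{Proc. COLT}.

\bibitem{lind} {\sc Lindsten}, F. (2013). An efficient stochastic approximation EM algorithm using conditional particle filters. \emph{Proc. ICASSP}.

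\bibitem{lmrrw} {\sc Liu}, K., {\sc Mohanty}, S., {\sc Raghavendra}, P., {\sc Rajaraman}, A. \& {\sc Wu}, D. X. (2024). Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. \emph{Proc. FOCS}.

\bibitem{mcc} {\sc McCulloch}, C. E. (1997). Maximum likelihood algorithms for generalized linear mixed models. \emph{J. Amer. Statist. Assoc.}, {\bf92}, 162--170.

\bibitem{oaah} {\sc Ollivier}, Y., {\sc Arnold}, L., {\sc Auger}, A. \& {\sc Hansen}, N. (2017). Information-geometric optimization algorithms: a unifying picture via invariance principles. \emph{J. Mach. Learn. Res.}, {\bf18}.

\bibitem{prekopa} {\sc Pr\'ekopa}, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, {\bf34}, 335--343.

\bibitem{rub} {\sc Rubinstein}, R. (1999). The cross-entropy method for combinatorial and continuous optimization. \emph{Methodol. Comput. Appl. Probab.}, {\bf1}, 127--190.

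\end{thebibliography}
\end{document}
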